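\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\np}{\mathrm{NP}}
\newcommand{\wone}{\mathrm{W[1]}}
\newcommand{\ufair}{u_{\mathrm{Fair}}}
\newcommand{\fknap}{\textsc{Fair Knapsack}}

\title{Short Hardness Proofs for Fair Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing items within a budget so as to maximize the Nash welfare of a set of voters. Fluschnik, Skowron, Triphaus, and Wilker showed that it is $\np$-hard for unit costs and utilities in $\{0,\ldots,6\}$, even if the profile is single-peaked and, after breaking ties, single-crossing. We give a short proof that needs only the utilities $\{0,1,2,3\}$. It consists of one application of the AM--GM inequality and one substitution. With an additional estimate, the method also covers the utilities $\{0,1,2\}$. Breaking ties matters: under a stricter definition of single-crossingness, unit costs and bounded utilities make the problem polynomial-time solvable. Finally, we shorten the proof of $\wone$-hardness for the number of voters plus the budget, with unit costs and unary utilities on the unrestricted domain.
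\end{abstract}

\section{Introduction}

Suppose that a group of voters has a common budget to spend on items that all of them will share, and that the voters value the items differently. Fluschnik et al.~\cite{FSTW} call an affordable set of items a \emph{fair knapsack} if it maximizes the Nash welfare. Their main theorem says that finding one is $\np$-hard even for very structured preferences: the profile may be both single-peaked and single-crossing, with unit costs and utilities in $\{0,\ldots,6\}$~\cite[Theorem~10]{FSTW}.

Their reduction starts from exact cover by 3-sets. It represents each set by two items in mirror positions and uses three types of voters. The analysis computes the utility of each type, shows that a good knapsack must spread the total utility over two adjacent levels, proves by a minimal counterexample that such a knapsack is symmetric, and then extracts a cover.

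Two observations make this machinery unnecessary. First, the Nash welfare favors dividing a fixed amount of utility between two groups in proportion to their sizes. Thus, by choosing the sizes of two opposed groups we can impose a linear equation on the knapsack, with a right-hand side of our choice. Second, if a knapsack contains exactly one of the items $2i-1$ and $2i$ for each $i$, then it contains $i-1+x_i$ of the first $2i-1$ items, where the bit $x_i$ records the $i$-th choice. So, up to a known constant, a Boolean variable is a \emph{single} prefix count, and a clause is a sum of three prefix counts. Such a sum is a monotone utility function with values in $\{0,1,2,3\}$, and the group sizes absorb the constants.

Our contributions are the following (see also Table~\ref{tab:results}). All of them concern unit costs.
\begin{enumerate}[(1)]
\item We prove the main theorem of~\cite{FSTW} from these two observations, with utilities in $\{0,1,2,3\}$ (Theorem~\ref{thm:main}). The proof is in Section~\ref{sec:main} and uses nothing from the later sections.
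\item We clarify the role of ties. Both the original proof and ours yield profiles that are single-crossing after ties are broken. The definition printed in~\cite{FSTW} demands more, and if it is taken literally then their theorem implies $\mathrm{P}=\np$. We prove this, and we show that hardness does hold under the literal definition when the utilities are unary-encoded rather than bounded (Proposition~\ref{prop:ties}).
\item With one additional estimate, we extend Theorem~\ref{thm:main} to utilities in $\{0,1,2\}$ (Theorem~\ref{thm:three}).
\item We give a shorter proof of the other result highlighted in~\cite{FSTW}: $\wone$-hardness for the number of voters plus the budget, with unary utilities on the unrestricted domain (Theorem~\ref{thm:wone}). Here the principle is the original one and the saving is smaller.
\end{enumerate}

\begin{table}[t]
\centering
\caption{\fknap{} with unit costs. SP stands for single-peaked and SC for single-crossing after breaking ties. The block condition is the stricter notion described in Section~\ref{sec:model}.}
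\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Domain & Utilities & Complexity & \\
\midrule
SP and SC & $\{0,1,2,3\}$ & $\np$-hard & Thm.~\ref{thm:main}\\
SP and SC & $\{0,1,2\}$ & $\np$-hard & Thm.~\ref{thm:three}\\
block condition & bounded & P & Prop.~\ref{prop:ties}(i)\\
SP and block condition & unary & $\np$-hard & Prop.~\ref{prop:ties}(ii)\\
unrestricted & unary & $\wone$-hard (voters + budget) & Thm.~\ref{thm:wone}\\
\bottomrule
\end{tabular}
\end{table}

\section{The Model}\label{sec:model}

We write $[i,j]=\{i,\ldots,j\}$ and $[j]=[1,j]$. An instance has a set $V$ of voters, a set $A$ of items, and a budget $B$. Each voter $v$ gives each item $a$ a nonnegative integer utility $u_v(a)$. For a function $w$ on $A$ and a set $S\subseteq A$, we put $w(S)=\sum_{a\in S}w(a)$. Throughout, every item costs one, so a \emph{knapsack} is a set $S\subseteq A$ with $|S|\le B$. Its \emph{Nash welfare} is
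\[
\ufair(S)=\prod_{v\in V}\bigl(1+u_v(S)\bigr).
\]
In \fknap{} we are also given an integer threshold in binary, and we ask whether the Nash welfare of some knapsack reaches it. We consider the following domains.

\begin{description}
\item[Single-peaked preferences.] The items can be ordered so that each voter's utilities weakly increase up to a most preferred item and weakly decrease afterwards.
\item[Single-crossing preferences.] Each voter's ties can be broken, giving a strict ranking, and the voters can be ordered so that, for all items $a$ and $b$, those who rank $b$ above $a$ are consecutive.
\item[Polarized preferences.] The items can be ordered so that each voter's utilities are either nonincreasing or nondecreasing.
\end{description}

\begin{observation}\label{obs:polar}
Every polarized profile is single-peaked and single-crossing.
\end{observation}

Indeed, each voter has a peak at one end of the order. Breaking ties towards that end leaves at most two rankings, and we list all voters with one of them first. Fluschnik et al.\ obtain the two properties in the same way, from the fact that their profile is polarized.

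The definition of single-crossingness printed in~\cite{FSTW} asks for an order of the voters in which $\{v\mid u_v(b)\ge u_v(a)\}$ is consecutive for all items $a$ and $b$. We call this the \emph{block condition}. It agrees with the definition above when there are no ties, but a polarized profile with ties can violate it. We return to it in Section~\ref{sec:ties}.

\section{Related Work}

The closest work is that of Fluschnik et al.~\cite{FSTW}, and we know of no other proof of their main theorem. We take two ideas from them: pairing monotone voters whose utilities add up to a constant, and setting the threshold so that only a balanced outcome reaches it. That replicating agents produces a weighted Nash product is classical~\cite{Kalai}, and the resulting proportionality is illustrated in~\cite[Example~2]{FSTW}. What we add is the use of group sizes as right-hand sides, together with the encoding of a variable by one prefix.

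Our proof of Theorem~\ref{thm:wone} keeps the equality test by complementary utilities from~\cite[Theorem~7]{FSTW}. Its layout is that of the standard reduction from \textsc{Clique} to Marx's \textsc{Grid Tiling} problem~\cite[Chapter~14]{Cygan}. Fixing the number of summands by confining them to a narrow range is familiar from \textsc{3-Partition}~\cite{GJ}.

Garg, Kulkarni, and Murhekar~\cite{GKM} prove further hardness results for the Nash welfare of public goods, and Gupta, Jain, and Seetharaman~\cite{GJS} study multiagent knapsack with other objectives. For approval preferences, structure does help. Proportional Approval Voting and related rules are tractable on single-peaked profiles~\cite{Peters} and on voter-interval profiles~\cite{ALSV,MS}. As noted in~\cite{FSTW}, the former result gives a polynomial-time algorithm for single-peaked \fknap{} with unit costs and utilities in $\{0,1\}$.

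Our notion of single-crossingness is also known as \emph{possibly single-crossing}. For this and other treatments of ties, see the survey by Elkind, Lackner, and Peters~\cite{ELP}.

\section{Computing Fair Knapsacks}

\subsection{Fair Knapsack under Restricted Domains}\label{sec:main}

We first show how voters can impose linear equations on a knapsack.

\begin{lemma}\label{lem:eq}
Let $d,B\ge1$ be integers, and consider equations $w_e(S)=t_e$, $e\in[r]$, where $w_e\colon A\to[0,d]$ and $t_e\in[0,dB]$. For each $e$, create
\begin{itemize}
\item a group of $t_e+1$ voters with utility function $w_e$, and
\item a group of $dB-t_e+1$ voters with utility function $d-w_e$.
\end{itemize}
Let $g_v$ be the size of the group of voter $v$, and let $W=\prod_v g_v$. Then a knapsack $S$ has $\ufair(S)\ge W$ if and only if $|S|=B$ and $S$ satisfies all the equations.
\end{lemma}

\begin{proof}
Put $\rho_v=(1+u_v(S))/g_v$, so that $\ufair(S)/W=\prod_v\rho_v$. The ratios of the $dB+2$ voters created for $e$ add up to
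\[
\bigl(1+w_e(S)\bigr)+\bigl(1+d|S|-w_e(S)\bigr)\le dB+2.
\]
Hence the average of all the ratios is at most $1$. By the AM--GM inequality, their product is at least $1$ if and only if each of them equals $1$. This says that $w_e(S)=t_e$ and $d|S|-w_e(S)=dB-t_e$ for every $e$.
\end{proof}

\begin{theorem}\label{thm:main}
\fknap{} is $\np$-hard for unit costs and utilities in $\{0,1,2,3\}$, even on polarized profiles, and hence on profiles that are single-peaked and (after breaking ties) single-crossing.
\end{theorem}

\begin{proof}
We reduce from \textsc{Positive One-in-Three SAT}, which is $\np$-hard~\cite{Schaefer},~\cite[problem LO4]{GJ}. Given three-element subsets of $[n]$, called clauses, it asks for $x\in\{0,1\}^n$ such that $x_i+x_j+x_k=1$ for every clause $\{i,j,k\}$.

Let $A=[2n]$ and $B=n$. For $S\subseteq A$ write $p_j=|S\cap[j]|$, and consider the equations
\begin{align}
p_{2i}&=i &&\text{for each } i\in[n],\label{eq:var}\\
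p_{2i-1}+p_{2j-1}+p_{2k-1}&=i+j+k-2 &&\text{for each clause }\{i,j,k\}.\label{eq:clause}
\end{align}
Equations~\eqref{eq:var} say that $S$ contains exactly one of $2i-1$ and $2i$ for each $i$. Their solutions therefore have size $B$, and they correspond bijectively to the vectors $x\in\{0,1\}^n$, where $x_i=1$ means that $2i-1\in S$. For such a solution we have $p_{2i-1}=i-1+x_i$, so~\eqref{eq:clause} reads $x_i+x_j+x_k=1$. Thus the system has a solution of size $B$ if and only if we started from a yes-instance.

Each left-hand side has the form $w(S)$, where $w$ is a sum of at most three indicator functions of prefixes. So $w$ is nonincreasing with values in $[0,3]$, and $3-w$ is nondecreasing. Each right-hand side lies in $[0,3n]$. Lemma~\ref{lem:eq} with $d=3$ now gives an equivalent instance of \fknap{} with a polarized profile. There are $3n+2$ voters per equation and $W$ has $O(|V|\log n)$ bits, so the reduction takes polynomial time.
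\end{proof}

\begin{example}
For $n=4$, the clause $\{1,2,4\}$ gives the equation $p_1+p_3+p_7=5$ and the following two groups.
\[
\begin{array}{l|cc|cc|cc|cc}
\text{item} &1&2&3&4&5&6&7&8\\ \hline
\text{6 voters}&3&2&2&1&1&1&1&0\\
\text{8 voters}&0&1&1&2&2&2&2&3
\end{array}
\]
The assignment $x=(0,1,0,0)$ corresponds to $S=\{2,3,6,8\}$. The value of $1+u_v(S)$ is $6$ in the first group and $8$ in the second, matching the group sizes.
\end{example}

\subsection{The Role of Ties}\label{sec:ties}

We now show that no hardness result for bounded utilities can hold under the block condition, unless $\mathrm{P}=\np$. For unary utilities, a small change to our reduction removes all ties.

\begin{proposition}\label{prop:ties}
On profiles satisfying the block condition, \fknap{} with unit costs is
\begin{enumerate}[(i)]
\item solvable in polynomial time if the utilities lie in $[0,d]$ for a fixed $d$;
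\item $\np$-hard for unary-encoded utilities, even if the profile is polarized and has no ties.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Suppose that the first and the last voter are both indifferent between items $a$ and $b$. The sets $\{v\mid u_v(b)\ge u_v(a)\}$ and $\{v\mid u_v(a)\ge u_v(b)\}$ are consecutive and contain these two voters, so every voter is indifferent between $a$ and $b$. Hence there are at most $(d+1)^2$ classes of items with identical utilities. We try all of the at most $(|A|+1)^{(d+1)^2}$ ways of choosing how many items to take from each class.

(ii): Take the equations $w_e(S)=t_e$, $e\in[r]$, from the proof of Theorem~\ref{thm:main}, where we may assume that every variable occurs in a clause. Let $w=\sum_e w_e$ and $t=\sum_e t_e$. Every prefix count occurs in some equation, so $w$ is strictly decreasing. Replace each equation by $(w_e+w)(S)=t_e+t$. The new equations add up to $(r+1)w(S)=(r+1)t$, so they have the same solutions as the old ones. Now apply Lemma~\ref{lem:eq} with $d=3(r+1)$. Every voter's utilities are strictly monotone, and listing the decreasing voters first witnesses the block condition.
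\end{proof}

\subsection{Three Utility Values}

With utilities in $\{0,1,2\}$ we can add only two prefix counts. This is still enough for hardness if we count the violated equations.

\begin{theorem}\label{thm:three}
\fknap{} is $\np$-hard for unit costs and utilities in $\{0,1,2\}$, even on polarized profiles.
\end{theorem}

\begin{proof}
We reduce from \textsc{Simple Max Cut}~\cite[problem ND16]{GJ} in the following form. Given a graph with $h$ vertices and an integer $k\in[0,h^2]$, is there a $2$-coloring of the vertices with at most $k$ monochromatic edges? Put $L=(h+k+1)^2$, $n=2L+h$, and $N=2n+2$, and name the vertices $L+1,\ldots,L+h$. Let $A=[2n]$ and $B=n$. Take $k+1$ copies of each equation~\eqref{eq:var}, and for each edge $\{i,j\}$ take the equation $p_{2i-1}+p_{2j-1}=i+j-1$. Under~\eqref{eq:var}, the latter reads $x_i+x_j=1$. Define the voters and $W$ as in Lemma~\ref{lem:eq} with $d=2$, and set the threshold to $\lceil(1-\frac{2k+1}{N})W\rceil$. The profile is polarized, and the construction takes polynomial time.

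Adding an item never lowers the welfare, so we only consider knapsacks with $|S|=B$. Consider an equation whose groups have sizes $\alpha$ and $\beta=N-\alpha$, and let $z=w_e(S)-t_e$ be its error. Its voters contribute the factor $(1+z/\alpha)^\alpha(1-z/\beta)^\beta=\exp(-\lambda)$ to $\ufair(S)/W$, where, by differentiating in $z$,
\[
\lambda=\int_0^z y\left(\frac1{\alpha+y}+\frac1{\beta-y}\right)dy.
\]
The bracket is at least $4/N$, so a violated equation has $\lambda\ge2/N$, whereas a satisfied one has $\lambda=0$. For an edge we have $\alpha,\beta\ge2L+1$. If moreover $|z|=1$, then the bracket is at most $1/L$ and $\lambda\le1/(2L)$.

($\Rightarrow$) Extend a suitable coloring arbitrarily to $x\in\{0,1\}^n$. The corresponding knapsack violates only edge equations, at most $k$ of them, each with $|z|=1$. Since $kN=4kL+2k(h+1)\le2L(2k+1)$, we get
\[
\frac{\ufair(S)}{W}\ge\exp\Bigl(-\frac{k}{2L}\Bigr)\ge1-\frac{k}{2L}\ge1-\frac{2k+1}{N}.
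\]

($\Leftarrow$) If there is no suitable coloring, then every $S$ violates at least $k+1$ equations, either copies of~\eqref{eq:var} or edge equations. Since $N>2(k+1)^2$, we get
\[
\frac{\ufair(S)}{W}\le\exp\Bigl(-\frac{2k+2}{N}\Bigr)\le1-\frac{2k+2}{N}+\frac{2(k+1)^2}{N^2}<1-\frac{2k+1}{N}.\qedhere
\]
\end{proof}

\subsection{Fair Knapsack with Few Voters}

Finally, we turn to~\cite[Theorem~7]{FSTW}. To detect a clique of size $k$, the original proof uses $\Theta(k^3)$ voters of three types, which select vertices, select edges, and check incidence. Below, $2k^2$ voters of a single type do all of this.

\begin{theorem}\label{thm:wone}
\fknap{} with unit costs and with unary-encoded utilities and budget is $\wone$-hard when parameterized by the number of voters plus the budget.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique}, which is $\wone$-hard when parameterized by the clique size $k\ge2$~\cite{Cygan}. Name the $h$ vertices of the graph $2h+1,\ldots,3h$, and put $M=6h+1$. For each cell $(i,j)\in\mathbb{Z}_k^2$, create voters $R_{i,j}$ and $C_{i,j}$. Create an item $(i,j,x,y)$ for all vertices $x,y$ that are equal if $i=j$ and adjacent if $i\ne j$. This item gives utility
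\[
x\text{ to }R_{i,j},\qquad M-x\text{ to }R_{i,j+1},\qquad y\text{ to }C_{i,j},\qquad M-y\text{ to }C_{i+1,j},
\]
and zero to everybody else. The budget is $k^2$ and the threshold is $(M+1)^{2k^2}$. Each item gives $2M$ in total. So, by AM--GM, a knapsack reaches the threshold if and only if every voter gets exactly $M$.

($\Rightarrow$) Given a clique $\{z_i\mid i\in\mathbb{Z}_k\}$, the items $(i,j,z_i,z_j)$ give every voter $M$.

($\Leftarrow$) The utilities $x$ and $y$ are \emph{low}, in $[2h+1,3h]$, while $M-x$ and $M-y$ are \emph{high}, in $[3h+1,4h]$. A sum of such numbers can equal $6h+1$ only if it has exactly one low and one high term. Hence voter $R_{i,j}$ forces the knapsack to contain exactly one item $(i,j,x_{i,j},y_{i,j})$ from cell $(i,j)$, and forces $x_{i,j}=x_{i,j-1}$. Likewise, $C_{i,j}$ forces $y_{i,j}=y_{i-1,j}$. So $x_{i,j}=x_{i,i}$ and $y_{i,j}=y_{j,j}=x_{j,j}$. These two vertices are adjacent whenever $i\ne j$, so the vertices $x_{i,i}$ form a clique of size $k$.
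\end{proof}

\section{Conclusion}

On polarized profiles, the hardness of computing a fair knapsack has a short explanation: group sizes encode linear equations, and equations on three prefix counts encode one-in-three satisfiability. Counting violated equations extends this to utilities in $\{0,1,2\}$, one value more than in the tractable single-peaked approval case. The price of our method is replication. The reduction behind Theorem~\ref{thm:main} uses quadratically many voters, whereas the original one uses linearly many. We have only considered exact optimization, and it would be interesting to know how well a fair knapsack can be approximated on these domains.

\end{document}
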